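# A Short Proof of Generic Uniqueness of Controllability Allocation Scores

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short, self-contained proof of Sato's generic uniqueness theorem for controllability allocation scores (CASs). Suppose that the allocation problem is feasible at one horizon, and that a rank condition on the allocation-to-Gramian map holds at one positive horizon or in the instantaneous limit. We show that the volumetric and average-energy CASs exist and are unique at all but finitely many horizons in each interval $(0,R]$. After time is rescaled, one entire function controls feasibility, generic uniqueness, and short-horizon uniqueness together. The proof needs no Hessians, no output-controllability criterion, and no separate short-horizon argument. We also shorten the proof of the Gramian error bound for the target-only reduced system and halve its constant.

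**Index Terms**—Controllability, convex optimization, generic uniqueness, network centrality

## I. Introduction

Controllability scores rank the nodes of a linear network by distributing a unit input budget so as to optimize a function of the controllability Gramian. They were introduced by Sato and Terasaki [2] and correspond to D- and A-optimal experimental designs [8]. Sato [1] extended them to prescribed input directions and target outputs. The result is the controllability allocation score (CAS), whose nodewise case is the target controllability score (TCS). A score is an optimizer, so its use as a ranking depends on uniqueness.

The main result of [1] is generic uniqueness with respect to the horizon, and it has two parts. For a feasible problem, a rank condition at one positive horizon gives uniqueness at almost all horizons [1, Theorem 1]. An instantaneous rank condition gives the same conclusion, and also uniqueness at all small horizons [1, Theorem 2].

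The underlying method, which combines strict convexity with an analytic determinant, was used by Sato and Kawamura [3, Theorem 1] for full-state scores. The variant closest to ours is [4, Theorem 2], which treats full-state nodewise inputs by a Gram determinant and a short-time limit. Umezu and Sato [5, Appendix F] confine the exceptional horizons to a countable set, again in the full-state case. Fixed-horizon existence and uniqueness are developed through sublevel sets and Hessians in [6], and extended-value objectives are used in [7].

We keep strict convexity and analyticity, and claim neither as a new idea. Our simplification is the removal of the steps that surround them. The contributions are as follows.

1. We prove both parts of the uniqueness theorem by one argument. Rescaling time makes $T=0$ an ordinary point of an entire function, so the short-horizon statement needs no proof of its own. An extra factor in the same function replaces the output-controllability theory of [9]. Under feasibility and either rank condition, every interval $(0,R]$ contains only finitely many exceptional horizons. In particular, the hypotheses of [1, Theorem 1] already imply short-horizon uniqueness.

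2. For the TCS, we obtain the Gramian error bound [1, Theorem 4] by differentiating along one curve that joins the reduced and full responses. This gives half of the original constant.

Section II defines the scores. Section III proves the uniqueness theorem and compares the proof with earlier ones. Section IV treats the reduced system, and Section V concludes.

*Notation:* We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $e_i^{(n)}$ for the $i$th coordinate vector of $\mathbb R^n$. For a real symmetric matrix $X$, the relations $X\succ O$ and $X\succeq O$ mean positive definiteness and semidefiniteness, and $\lambda_j(X)$ is the $j$th smallest eigenvalue. The symmetric vectorization $\operatorname{svec}$ lists the upper-triangular entries, with the off-diagonal ones scaled by $\sqrt2$. It is linear and injective. The simplex is $\Delta_m:=\{p\in\mathbb R^m: p\ge0,\ \mathbf 1^\top p=1\}$. An empty determinant equals $1$.

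## II. Controllability Allocation Scoring

### A. Allocation Problem

Fix $A\in\mathbb R^{n\times n}$, $B_0=[\,b_1\ \cdots\ b_m\,]\in\mathbb R^{n\times m}$, $C\in\mathbb R^{r\times n}$, and a nonempty compact convex set $\mathcal P\subseteq\Delta_m$. For $p\in\mathcal P$, the system

$$
\dot x=Ax+B_0\operatorname{diag}(\sqrt{p_1},\dots,\sqrt{p_m})\,u,\qquad y=Cx
$$

has the output controllability Gramian

$$
W(p,T):=\sum_{i=1}^m p_iW_i(T),\qquad
W_i(T):=\int_0^T Ce^{At}b_ib_i^\top e^{A^\top t}C^\top\,\mathrm dt. \tag{1}
$$

Formula (1) defines $W(p,T)$ linearly for all $p\in\mathbb R^m$. If $p\in\mathcal P$ and $T>0$, then $W(p,T)\succeq O$. For $T>0$, consider

$$
\text{minimize } h_T(p)\quad\text{subject to}\quad p\in\mathcal P,\quad W(p,T)\succ O. \tag{2}
$$

Following [1], a solution is called a *V-CAS* when $h_T(p)=-\log\det W(p,T)$, and an *AE-CAS* when $h_T(p)=\operatorname{tr}(W(p,T)^{-1})$.

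In the *TCS specialization*, the $b_i$ are distinct coordinate vectors, $C=B_0^\top$, and $\mathcal P=\Delta_m$.

### B. Time-Averaged Gramian

Substituting $t=Ts$ in (1) gives $W(p,T)=T\,\overline W(p,T)$, where

$$
\overline W(p,T):=\int_0^1 Ce^{ATs}B_0\operatorname{diag}(p)B_0^\top e^{A^\top Ts}C^\top\,\mathrm ds. \tag{3}
$$

The exponential series converge uniformly for $s\in[0,1]$ and $T$ in a bounded subset of $\mathbb C$. Hence the entries of $\overline W(p,T)$ are entire functions of $T$. At the origin,

$$
\overline W(p,0)=(CB_0)\operatorname{diag}(p)(CB_0)^\top. \tag{4}
$$

Let the columns of $U$ be an orthonormal basis of the span of $\mathcal P-\mathcal P$, and define the matrix $\overline K(T)$ by

$$
\overline K(T)z:=\operatorname{svec}\overline W(Uz,T). \tag{5}
$$

The matrices in the two rank conditions of [1] are $K(T)=T\,\overline K(T)$ for $T>0$ and $K_{\rm inst}=\overline K(0)$. Both conditions therefore say that $\overline K(T_0)$ has full column rank, with $T_0>0$ in the first and $T_0=0$ in the second.

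**Assumption 1.** There are $p^\circ\in\mathcal P$ and $T_1\ge0$ such that $\overline W(p^\circ,T_1)\succ O$.

This holds whenever (2) is feasible at some horizon, so it follows from [1, Assumption 1].

## III. Uniqueness Analysis

### A. Generic Uniqueness of Optimal Allocations

Both objectives have the form $h_T(p)=H(W(p,T))$, where

$$
H(X):=\sum_{j=1}^r\varphi(\lambda_j(X)) \tag{6}
$$

and $\varphi(s)$ is $-\log s$ or $1/s$. In either case, $\varphi$ is strictly convex on $(0,\infty)$ and tends to $+\infty$ at $0$.

The following lemma and its proof by Jensen's inequality are classical; see [10, Section 2]. We include the proof to keep the argument self-contained.

**Lemma 1.** If $X,Y\succ O$ and $M=(X+Y)/2$, then $H(M)\le\frac12(H(X)+H(Y))$, with equality only if $X=Y$.

*Proof.* Let $(\nu_j,v_j)_{j=1}^r$, $(\alpha_k,a_k)_{k=1}^r$, and $(\alpha_k,a_k)_{k=r+1}^{2r}$ be orthonormal eigensystems of $M$, $X$, and $Y$, respectively. The weights $c_{jk}:=\frac12(v_j^\top a_k)^2$ satisfy

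$$
\sum_k c_{jk}=1,\qquad \sum_j c_{jk}=\tfrac12,\qquad \nu_j=v_j^\top Mv_j=\sum_k c_{jk}\alpha_k.
$$

By Jensen's inequality,

$$
H(M)\le\sum_{j,k}c_{jk}\varphi(\alpha_k)=\tfrac12\bigl(H(X)+H(Y)\bigr).
$$

Equality forces $\alpha_k=\nu_j$ whenever $v_j^\top a_k\ne0$. Then $Ma_k=\alpha_ka_k$ for every $k$, so $X=M=Y$. $\square$

**Theorem 1.** Suppose that Assumption 1 holds and that $\overline K(T_0)$ has full column rank for some $T_0\ge0$. Then, for every $R>0$, the V-CAS and AE-CAS exist and are unique for all but finitely many $T\in(0,R]$. In particular, they exist and are unique for all sufficiently small $T>0$ and for almost all $T>0$.

*Proof.* Consider

$$
D(T):=\det\overline W(p^\circ,T)\,\cdot\,\det\bigl(\overline K(T)^\top\overline K(T)\bigr). \tag{7}
$$

Both factors are entire. The first is nonzero at $T_1$ and the second at $T_0$. By the identity theorem, $D$ has finitely many zeros in the compact interval $[0,R]$.

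Fix $T>0$ with $D(T)\ne0$. The first factor shows that $p^\circ$ is feasible. The second, together with (5), shows that $p\mapsto W(p,T)$ is injective on $\mathcal P$.

Put $\varphi(0):=+\infty$. Then (6) makes $h_T$ a continuous map from the compact set $\mathcal P$ to $(-\infty,+\infty]$, finite exactly at the feasible points. It attains its minimum, which is finite because $p^\circ$ is feasible. Thus (2) has a solution.

Two distinct solutions would have distinct Gramians. By Lemma 1, their midpoint, which lies in $\mathcal P$, would have a smaller objective value. Hence the solution is unique.

Finally, the positive zeros of $D$ form a countable set that does not accumulate at $0$, which gives the last assertion. $\square$

The case $T_0>0$ contains [1, Theorem 1], and the case $T_0=0$ contains [1, Theorem 2]. The two corollaries in [1] follow by evaluating at the origin.

**Corollary 1.** The conclusion of Theorem 1 holds if Assumption 1 is satisfied, $m=r$, and $CB_0$ is nonsingular. In the TCS specialization, it holds for every $A\in\mathbb R^{n\times n}$.

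*Proof.* If $CB_0$ is nonsingular, (4) vanishes only at $p=0$, so $\overline K(0)$ has full column rank. For the TCS we have $CB_0=I$, and Assumption 1 holds with $p^\circ=\mathbf 1/m$ and $T_1=0$. $\square$

The exceptional set can be infinite on the whole half-line. Nonuniqueness at particular horizons was already observed in [2].

**Example 1.** Let $B_0=C=I_2$, $\mathcal P=\Delta_2$, and $A=J:=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. For every positive integer $k$, we have $W_1(k\pi)=W_2(k\pi)=\frac{k\pi}{2}I_2$. Every allocation is optimal at these horizons.

**Remark 1.** The function $D$ does not depend on $\varphi$. Under the hypotheses of Theorem 1, the same proof therefore gives one exceptional set for all criteria (6) with $\varphi$ strictly convex on $(0,\infty)$ and $\varphi(0+)=+\infty$. These include $\operatorname{tr}(W^{-q})$ for every $q>0$.

### B. Differences from Earlier Proofs

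Beyond elementary calculus and linear algebra, the proof uses the spectral theorem, continuity of eigenvalues, scalar Jensen, the extreme value theorem, and the identity theorem. Table I compares its steps with those of [1].

**Table I.** Steps in the proof of generic uniqueness.

| Step | In [1] | Here |
|---|---|---|
| Feasibility across horizons | Two output-controllability criteria from [9] | First factor of (7) |
| Existence | Reduction to a compact sublevel set, following [2] | Minimization directly on $\mathcal P$ |
| Strict convexity | One fact for each objective, with two Hessian formulas | One use of Jensen's inequality |
| Generic injectivity | Rank lemma and an analytic minor | Second factor of (7) |
| Instantaneous condition and small horizons | A second theorem, using a limit and continuity of singular values | No further step |

The full-state proofs in [3] and [4] also contain a separate step at the origin, where their determinants vanish. In [3], the $n$th derivative of the determinant is computed from its permutation expansion. In [4], the Gram matrix is divided by $T^2$, and its limit is shown to be nonsingular. The normalization (3) is the one behind the limits in [1] and [4]. The difference is that we use its analyticity at $T=0$, where those proofs use only its continuity.

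**Remark 2.** Analyticity cannot be weakened to smoothness. Take a smooth function $a$ with $a(0)=1$ and $a(t)=0$ for $t\ge1$, and put

$$
\kappa:=\int_0^1a(s)^2\,\mathrm ds,\qquad \theta(t):=\frac{\pi}{\kappa}\int_0^ta(s)^2\,\mathrm ds.
$$

With $\mathcal P=\Delta_2$, replace the responses $Ce^{At}b_i$ in (1) by $a(t)e^{J\theta(t)}e_i^{(2)}$, $i=1,2$. Their initial values are those of a TCS, so the instantaneous rank condition holds. However, the substitution $\theta=\theta(t)$ gives $W_1(T)=W_2(T)=\frac\kappa2I_2$ for all $T\ge1$. Uniqueness then fails on a half-line.

## IV. Approximation by the Target-Only System

Consider the TCS specialization with $m<n$, and order the coordinates so that

$$
C=\begin{pmatrix}I_m&0\end{pmatrix},\qquad
A=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix}.
$$

The full and reduced responses to the $i$th input are

$$
y_i(t):=Ce^{At}e_i^{(n)},\qquad \widehat y_i(t):=e^{A_{11}t}e_i^{(m)}.
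$$

The Gramian error studied in [1] is

$$
\Delta W_i(T):=\int_0^TG_i(t)\,\mathrm dt,\qquad G_i:=\widehat y_i\widehat y_i^\top-y_iy_i^\top.
$$

Let $\mu$ be the largest eigenvalue of $(A+A^\top)/2$. The inequality $v^\top Av\le\mu\|v\|^2$ passes to $A_{11}$ on restricting $v$ to the target coordinates. Solutions of $\dot v=Av$ and of $\dot v=A_{11}v$ thus satisfy $\frac{\mathrm d}{\mathrm dt}\|v\|^2\le2\mu\|v\|^2$. This gives the standard logarithmic-norm estimates, also used in [1]:

$$
\|e^{At}\|\le e^{\mu t},\qquad\|e^{A_{11}t}\|\le e^{\mu t}\qquad(t\ge0). \tag{8}
$$

We apply the interpolation behind Duhamel's formula directly to the outer product.

**Theorem 2.** In the TCS specialization, for every $T>0$ and $i=1,\dots,m$,

$$
\|\Delta W_i(T)\|\le\|A_{12}\|\int_0^Tte^{2\mu t}\,\mathrm dt. \tag{9}
$$

If $\mu<0$, then $\Delta W_i(T)$ converges as $T\to\infty$, and its limit has norm at most $\|A_{12}\|/(4\mu^2)$.

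*Proof.* Split $x(s):=e^{As}e_i^{(n)}$ into its target part $x_{\rm tar}(s)$ and non-target part $x_{\rm nt}(s)$. For fixed $t$, the curve

$$
w(s):=e^{A_{11}(t-s)}x_{\rm tar}(s),\qquad0\le s\le t,
$$

runs from $\widehat y_i(t)$ to $y_i(t)$, and

$$
w'(s)=e^{A_{11}(t-s)}A_{12}\,x_{\rm nt}(s). \tag{10}
$$

By (8) and the inequality $2\|x_{\rm tar}\|\|x_{\rm nt}\|\le\|x\|^2$,

$$
\|(ww^\top)'\|\le2\|w\|\|w'\|\le\|A_{12}\|\,e^{2\mu(t-s)}\|x(s)\|^2\le\|A_{12}\|\,e^{2\mu t}.
$$

Integration over $s$ gives $\|G_i(t)\|\le\|A_{12}\|\,te^{2\mu t}$, and integration over $t$ gives (9). If $\mu<0$, this majorant is integrable on $(0,\infty)$ with integral $\|A_{12}\|/(4\mu^2)$, which proves the last claim. $\square$

The prefactor in [1, Theorem 4] is $2\int_0^Tte^{2\mu t}\,\mathrm dt$, so (9) halves that bound.

**Remark 3.** The integral formula for $G_i$ in [1, Theorem 4] also follows. With $E:=\begin{pmatrix}0&-A_{12}\end{pmatrix}$, integrating (10) gives

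$$
d_i(t):=\widehat y_i(t)-y_i(t)=\int_0^te^{A_{11}(t-s)}Ee^{As}e_i^{(n)}\,\mathrm ds.
$$

Substituting this into the identity $G_i=d_i\widehat y_i^\top+y_id_i^\top$ yields that formula.

## V. Conclusions

Under feasibility and a rank condition at one horizon $T_0\ge0$, both CASs exist and are unique at every positive horizon where the nonzero entire function (7) does not vanish. This one statement contains the two uniqueness theorems of [1] and yields their corollaries. It also rules out accumulation of exceptional horizons at the origin under either rank condition. For the TCS, a single interpolating curve gives the reduced-system Gramian error bound with half the original constant.
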